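# EASY TO ROUND, HARD TO REACH: BENIGN-ERROR BARRIERS BETWEEN OPPOSITE POLICIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

If every partial ablation of a layer can be imitated by a binary neuron mask, can its safety direction be removed one gate at a time without disturbing benign behavior? We study this question through the *rounding error* of a layer, the worst error incurred in replacing a soft mask by a binary one. We prove three results. First, among uniform gated layers with rounding error at most $r$, the largest benign-error barrier along shortest edit paths is $\Theta(r\log(1/r))$, at every width $d\ge 1/r$. Second, temporarily restoring gates does not close the gap. In the same construction, paths of $\lambda d$ edits incur error $\Omega(r\log(1/r)/\sqrt{\log 2\lambda})$, and paths of any length incur error $\Omega(r\sqrt{\log(1/r)})$. Third, when benign error is an $L_p$ average, the largest ratio of shortest-path barrier to rounding error is $\Theta_p((\log d)^{1/\min\{p,2\}})$. These results also determine how far the optimal Steinitz rearrangement error of $d$ vectors can exceed their hereditary discrepancy: by a factor $\Theta(\log d)$ in general norms and $\Theta(\sqrt{\log d})$ in Euclidean space.

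## 1 INTRODUCTION

A safety direction can be removed continuously, by scaling it down, or discretely, by switching off neurons. In their study of structural security distance, Anonymous (2026) show that these edits can have very different costs. They exhibit gated layers in which continuous ablation changes no benign output, while every sequence of single-gate edits from a safe mask to an unsafe mask meets a constant benign error.

Their barrier has a static explanation. A discrete path must pass through a mask retaining about half of the safety direction, and all such masks damage benign behavior. The half-ablated model has no binary realization. The argument does not need to consider how the intermediate masks connect to one another.

We ask whether this is the only source of barriers. Suppose every soft mask, including every stage of continuous ablation, is within $r$ of a binary mask on both benign and security-sensitive inputs. Must there be an edit path with benign error $O(r)$?

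The answer is no, and for shortest paths we find the exact order of the loss. Our contributions are:

1. Theorem 2 turns rounding error $r$ into a deletion order with benign error $O(r\log(1/r))$. Theorem 3 gives a matching lower bound at every width $d\ge 1/r$.
2. Theorem 3 also covers paths that restore gates. For an absolute constant $c>0$, every path of at most $\lambda d$ edits meets benign error at least
$$c\,r\max\left\{\frac{\log(1/r)}{\sqrt{\log 2\lambda}},\ \sqrt{\log(1/r)}\right\}.\tag{1}$$
The ratio of barrier to rounding error is therefore unbounded even with unlimited edits.
3. Theorem 7 determines the shortest-path ratio for every $L_p$ average of benign error. Corollary 8 states the resulting tight comparison between vector rearrangement and hereditary discrepancy.

## 2 RELATED WORK

**Directions, neurons, and edit paths.** Arditi et al. (2024) remove refusal behavior by ablating a direction. Ying et al. (2026) prune neurons one at a time and check a utility budget after each removal, so their search follows a constrained edit path. The closest work is Anonymous (2026, Theorems 6 and 7), from which we take the gated layer and the barrier. Section 3 shows that, for the layers considered here, their lower bounds never exceed $\sqrt2$ times the rounding error.

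**Rounding and rearrangement.** Lovász et al. (1986) relate rounding to hereditary discrepancy. Ordering zero-sum vectors to keep partial sums small is the Steinitz problem; see Bansal & Nikolov (2026) for both topics. Its usual bounds depend on the dimension and the longest vector (Grinberg & Sevast'yanov, 1980; Banaszczyk, 2012; Dutta et al., 2026), and a recent preprint gives the optimal Euclidean order (OpenAI, 2026). Our benchmark is instead the hereditary discrepancy of the given vectors. Chobanyan (1994) bounds rearrangement error by the largest prefix discrepancy over all orders. Prefix discrepancy in a *prescribed* order can exceed hereditary discrepancy by a logarithmic factor, as the three-permutation example of Newman et al. (2012) shows. That example gives no lower bound when the order may be chosen, or when vectors may be removed and reinserted.

**Random discrepancy.** Second-moment methods produce very good signings of wide Gaussian matrices (Aubin et al., 2019; Turner et al., 2020). Their solution sets exhibit isolated solutions and overlap gaps (Perkins & Xu, 2021; Gamarnik et al., 2023). We use both phenomena, but need them for all column subsets and many scales simultaneously. We also borrow the combination of a second moment with concentration from Frieze (1990), and the principle that a short path is nearly geodesic at most scales from coarse differentiation (Eskin et al., 2012).

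## 3 PROBLEM SETUP

Throughout, $d\ge2$, $\log$ has base two, and $\|u\|_0$ counts nonzero coordinates. Let $v=d^{-1/2}\mathbf 1$ and $\Pi=I-vv^\top$.

**Definition 1** (Uniform gated layer). *A uniform gated layer of width $d$ is a family*
$$F_z(x)=g(x)+(z\odot v)^\top h(x),\qquad z\in[0,1]^d,\tag{2}$$
*on a union $\mathcal B\cup\mathcal R$ of nonempty benign and security domains. On $\mathcal R$ we require $h=v$. On $\mathcal B$ we require $h\perp v$ and $\|h\|_2\le1$. The safe and unsafe targets are $f_s=F_{\mathbf 1}$ and $f_u=F_{\mathbf 0}$.*

This is the safety readout in Theorem 6 of Anonymous (2026), with the benign representations allowed to be any nonempty subset of the ball used there. We call $z\in[0,1]^d$ a *soft mask* and reserve *mask* for binary vectors. Define the seminorms
$$N(u)=\sup_{x\in\mathcal B}\frac{|u^\top h(x)|}{\sqrt d},\qquad M(u)=\max\left\{N(u),\frac{|\mathbf 1^\top u|}{d}\right\}.\tag{3}$$
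The uniform distance between $F_z$ and $F_{z'}$ is $N(z-z')$ on $\mathcal B$ and $M(z-z')$ on $\mathcal B\cup\mathcal R$. Since $N(\mathbf 1)=0$, the benign error of $z$ is $N(z)$. It vanishes along the continuous ablation $z=(1-t)\mathbf 1$.

A mask is $\varepsilon$-*feasible* for a target if it approximates that target within $\varepsilon$ on $\mathcal B\cup\mathcal R$. An *edit path* $\pi$ changes one gate per step, and
$$\operatorname{err}_N(\pi)=\max_{m\in\pi}N(m).\tag{4}$$
A *deletion order* is a shortest edit path from $\mathbf 1$ to $\mathbf 0$.

**Definition 2** (Rounding error). *For a seminorm $P$ on $\mathbb R^d$, let*
$$\rho(P)=\sup_{z\in[0,1]^d}\ \min\bigl\{P(m-z):\ m\in\{0,1\}^d,\ m_i=z_i\text{ whenever }z_i\in\{0,1\}\bigr\}.\tag{5}$$
*The rounding error of a layer is $\rho(M)$.*

Rounding thus leaves fully open and fully closed gates alone. Every layer has $1/(2d)\le\rho(M)\le1/2$.

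A *signing* of $S\subseteq[d]$ is a vector with entries $\pm1$ on $S$ and zero elsewhere. The *hereditary discrepancy* $H(P)$ is the maximum over $S$ of the minimum of $P$ over signings of $S$.

**Lemma 1** (Lovász et al., 1986). *Every seminorm satisfies $H(P)/2\le\rho(P)\le H(P)$.*

Rounding error accounts for the previously known barriers. Anonymous (2026) assume that $\sup_{\mathcal B}|u^\top h|\ge a\|u\|_2$ for all $u\perp v$, and their lower bound on the barrier is at most $a/2$. Here necessarily $a\le 1$. For any mask $m$, the vector $u=m-\frac12\mathbf 1$ has norm $\sqrt d/2$, so either $\Pi u$ or $u-\Pi u$ has norm at least $\sqrt{d/8}$. Hence $\rho(M)\ge a/\sqrt8$, and their bound is at most $\sqrt2\,\rho(M)$.

## 4 FROM ROUNDING TO EDIT PATHS

Standard recursive halving gives the following upper bound.

**Theorem 2** (Deletion orders from rounding). *Every seminorm $P$ with $P(\mathbf 1)=0$ admits a deletion order with $\operatorname{err}_P(\pi)\le14\rho(P)\log d$. A uniform gated layer with rounding error at most $r\le1/2$ admits a deletion order with*
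$$\operatorname{err}_N(\pi)\le25\,r\log(1/r).\tag{6}$$

The proof in Appendix A.2 inserts an approximate midpoint between each pair of consecutive masks, paying $O(r)$ per round. In particular, a constant barrier requires a constant rounding error, however wide the layer is.

## 5 BARRIERS THAT ROUNDING DOES NOT DETECT

Our main result shows that the errors of the successive rounds can be forced to accumulate, whichever path is chosen.

**Theorem 3** (Barrier–length tradeoff). *There is an absolute constant $c>0$ with the following property. For every $d\ge2$ and $1/d\le r\le1/2$, some uniform gated layer of width $d$ has rounding error at most $r$, and every edit path $\pi$ from a $\frac14$-feasible safe mask to a $\frac14$-feasible unsafe mask satisfies:*

1. *regardless of its length,*
$$\operatorname{err}_N(\pi)\ge c\,r\sqrt{\log(1/r)};\tag{7}$$
2. *if it has at most $\lambda d$ steps, where $\lambda\ge1$,*
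$$\operatorname{err}_N(\pi)\ge c\,r\,\frac{\log(1/r)}{\sqrt{\log2\lambda}}.\tag{8}$$

Taking $\lambda=1$ and applying Theorem 2 gives the exact order.

**Corollary 4** (Worst shortest-path barrier). *For $1/d\le r\le1/2$, the supremum of $\min_\pi\operatorname{err}_N(\pi)$ over width-$d$ uniform gated layers with rounding error at most $r$ is $\Theta(r\log(1/r))$. Here $\pi$ ranges over deletion orders, and the constants are absolute.*

### 5.1 One Gaussian Block per Scale

Fix a sufficiently large absolute constant $k_0$, and integers $k\ge k_0$ and $d\ge2^{4k}$. Let $n_1$ be the largest power of two not exceeding $d$, and put $n_j=2^{1-j}n_1$ for $j\in[k]$. Then
$$n_k\ge2^{-k}d\ge d^{3/4}.\tag{9}$$
Let $G_j\in\mathbb R^{n_j\times d}$ be independent matrices with independent standard Gaussian entries. Define
$$A_j(u)=\frac{\|G_j\Pi u\|_2}{n_j},\qquad A(u)=\sum_{j=1}^kA_j(u).\tag{10}$$
The layer in Theorem 3 has $N$ proportional to $A$. The next two propositions supply its properties.

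**Proposition 5** (Rounding pays for one scale). *There is an absolute constant $C_0\ge6$ such that, with probability at least $3/4$, all $\|G_j\|_{\rm op}\le3\sqrt d$ and every $S\subseteq[d]$ has a signing $\chi$ with*
$$|\mathbf 1^\top\chi|\le1,\qquad A(\chi)\le C_0.\tag{11}$$

**Proposition 6** (Paths pay at many scales). *There is an absolute constant $c_0>0$ such that, with probability at least $3/4$, the following holds. Every edit path whose endpoints differ in at least $d/2$ coordinates has $\operatorname{err}_A(\pi)\ge c_0\sqrt k$. If it has at most $\lambda d$ steps, where $\lambda\ge1$, then $\operatorname{err}_A(\pi)\ge c_0k/\sqrt{\log2\lambda}$.*

A set $S$ has a single size. It barely affects blocks with $n_j\gg|S|$, and it has enough signings to nearly cancel blocks with $n_j\ll|S|$. Only blocks with $n_j$ comparable to $|S|$ contribute substantially. A path, however, makes displacements of every size, and the small displacements occur during the large ones. This forces many blocks to be large at the same mask. Appendices B and C give the proofs.

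## 6 AVERAGE BENIGN ERROR AND VECTOR REARRANGEMENT

Utility is often measured by an average. For a probability measure $\mu$ on $\mathcal B$ and $1\le p<\infty$, let
$$N_p(u)=d^{-1/2}\bigl(\mathbb E_{x\sim\mu}|u^\top h(x)|^p\bigr)^{1/p}.\tag{12}$$

**Theorem 7** (Exact order for averaged error). *Fix $1\le p<\infty$ and put $q=\min\{p,2\}$. There are constants $c_p,C_p>0$ such that every uniform gated layer and every $\mu$ admit a deletion order with*
$$\operatorname{err}_{N_p}(\pi)\le C_p\,\rho(N_p)(\log d)^{1/q}.\tag{13}$$
*For every $d\ge2$, there are a layer and a measure with $\rho(N_p)>0$ for which every deletion order has*
$$\operatorname{err}_{N_p}(\pi)\ge c_p\,\rho(N_p)(\log d)^{1/q}.\tag{14}$$

Mean absolute error can therefore lose the full logarithm, while root-mean-square error loses its square root.

For vectors $a_1,\dots,a_d$ with sum zero in a normed space, let $\operatorname{st}(a)$ be the minimum over orderings of the largest norm of a partial sum. Let $\operatorname{herdisc}(a)=H(P)$, where $P(u)=\|\sum_iu_ia_i\|$.

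**Corollary 8** (Rearrangement versus hereditary discrepancy). *Over zero-sum families of $d$ vectors, not all zero, the supremum of $\operatorname{st}(a)/\operatorname{herdisc}(a)$ is $\Theta(\log d)$ for arbitrary norms and $\Theta(\sqrt{\log d})$ for Euclidean norms.*

## 7 DISCUSSION

For small $r$, consider the layer of Theorem 3 with a benign budget $r\le\zeta<cr\sqrt{\log(1/r)}$. Every stage of continuous ablation has a binary imitation within this budget. Nevertheless, no edit path within the budget joins a feasible safe mask to a feasible unsafe one. Finding good masks at all intermediate ablation strengths therefore does not establish that a gradual edit exists. Conversely, the failure of every utility-constrained edit path does not show that good intermediate masks are absent.

**Limitations.** For paths of unrestricted length, the worst barrier lies between the orders $r\sqrt{\log(1/r)}$ and $r\log(1/r)$. We do not determine it, nor prove that the dependence on $\lambda$ in Eq. (8) is optimal. The lower bounds concern constructed representations in one layer and make no claim about trained models. The upper bounds are existence results, since the required signings may be hard to find.

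## 8 CONCLUSION

Benign-error barriers can arise because accurate binary masks do not exist, or because they exist but are poorly connected. Along shortest paths, the second effect can multiply the first by a logarithmic factor and by no more. An unbounded factor remains when gates may be restored arbitrarily often.

## A PROOFS OF THE MAIN RESULTS

### A.1 Proof of Lemma 1

We recall the classical argument. Every admissible rounding of $\frac12\mathbf 1_S$ differs from it by half a signing of $S$, so $\rho(P)\ge H(P)/2$.

Conversely, suppose $z\in[0,1]^d\cap2^{-t}\mathbb Z^d$ with $t\ge1$. Let $\chi$ be an optimal signing of the coordinates where $2^tz_i$ is odd. Then $z+2^{-t}\chi$ lies in $[0,1]^d\cap2^{1-t}\mathbb Z^d$, and the integral coordinates of $z$ are unchanged. Iteration reaches a mask with total error at most $\sum_{t\ge1}2^{-t}H(P)=H(P)$. A general $z$ is a limit of dyadic points with the same integral coordinates. □

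### A.2 Proof of Theorem 2

**Splitting a block.** Let $|S|\ge2$. Divide $S$ into sets of sizes $\lfloor|S|/2\rfloor$ and $\lceil|S|/2\rceil$, and take an optimal signing of each. Negate one if necessary so that their coordinate sums have nonpositive product. Their sum $\chi$ is a signing of $S$ with
$$P(\chi)\le2H(P)\le4\rho(P),\qquad|\mathbf 1^\top\chi|\le(|S|+1)/2.$$
Each sign class has size at most $(3|S|+1)/4\le7|S|/8$.

If masks $m,m'$ satisfy $m-m'=\mathbf 1_S$, both vectors
$$\frac{m+m'}2\pm\frac\chi2\tag{15}$$
are masks between $m$ and $m'$. Inserting either one splits the block $S$ into its sign classes. The inserted mask has seminorm at most $\max\{P(m),P(m')\}+2\rho(P)$.

**Iterating.** Start from the sequence $(\mathbf 1,\mathbf 0)$ and split every nonsingleton block in each round. After $t$ rounds, all masks have seminorm at most $2t\rho(P)$, and all nonsingleton blocks have size at most $(7/8)^td$. After $\lceil\log_{8/7}d\rceil\le7\log d$ rounds, the sequence is a deletion order. This proves the first claim.

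For a layer, take $P=N$, so that $\rho(P)\le\rho(M)\le r$. Stop after $t=\lceil11\log(1/r)\rceil$ rounds and order each remaining block arbitrarily. Since $N(u)\le\|u\|_2/\sqrt d$, this adds at most $(7/8)^{t/2}\le r$. The total is at most $(2t+1)r\le25r\log(1/r)$. □

### A.3 Proof of Theorem 3

On $\mathcal R$ we have $F_m-g=\|m\|_0/d$. A $\frac14$-feasible safe mask therefore has at least $3d/4$ active gates, and a $\frac14$-feasible unsafe mask has at most $d/4$. Their Hamming distance is at least $d/2$.

In both cases below, take $h(x)=x$, $\mathcal R=\{v\}$, and any $g$. Put $k=\lfloor\frac14\log(1/r)\rfloor$, so that $2^{4k}\le1/r\le d$.

Suppose $k\ge k_0$. Fix matrices satisfying both Propositions 5 and 6, and let
$$\mathcal B=\left\{\frac{r\sqrt d}{C_0}\sum_{j=1}^k\frac{\Pi G_j^\top\theta_j}{n_j}\ :\ \theta_j\in\mathbb R^{n_j},\ \|\theta_j\|_2\le1\right\}.\tag{16}$$
These vectors are orthogonal to $v$. Their norms are at most
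$$\frac{r\sqrt d}{C_0}\cdot3\sqrt d\cdot\frac2{n_k}\le r2^k\le1.$$
Thus Definition 1 holds, and $N=(r/C_0)A$. Proposition 5 and Lemma 1 give $\rho(M)\le H(M)\le\max\{r,1/d\}=r$. Since $k\ge\frac18\log(1/r)$, Proposition 6 gives Eqs. (7) and (8).

Suppose $k<k_0$. Let $\mathcal B=\{x\perp v:\|x\|_2\le r\}$, so that $N(u)=r\|\Pi u\|_2/\sqrt d$. Signings with $|\mathbf 1^\top\chi|\le1$ show that $\rho(M)\le r$. Every path in the theorem visits a mask with $\lfloor d/2\rfloor$ active gates, whose benign error is $r\sqrt{\lfloor d^2/4\rfloor}/d\ge r/3$. As $\log(1/r)<4k_0$, both bounds follow after decreasing $c$. □

### A.4 Proof of Theorem 7

Let $\kappa=\max\{1,p-1\}$. In $L_p$,
$$\frac{\|x+y\|^q+\|x-y\|^q}2\le\|x\|^q+\kappa\|y\|^q.\tag{17}$$
For $p\le2$, this follows by integrating the scalar inequality
$$\tfrac12(|a+b|^p+|a-b|^p)\le(a^2+b^2)^{p/2}\le|a|^p+|b|^p.$$
For $p\ge2$, it is the uniform smoothness inequality in Ball et al. (1994).

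Run the procedure of Appendix A.2 with $P=N_p$, always choosing the better sign in Eq. (15). Each round increases the largest value of $N_p^q$ by at most $\kappa(2\rho(N_p))^q$. There are at most $7\log d$ rounds, which proves Eq. (13).

For the lower bound, first suppose $k=\lfloor\frac14\log d\rfloor\ge k_0$, and fix matrices satisfying Propositions 5 and 6. Define the law of $h$ as follows.

- If $p\le2$, choose $j\in[k]$ uniformly and $\theta$ uniformly on the unit sphere of $\mathbb R^{n_j}$. Set $h=\alpha\Pi G_j^\top\theta/(n_j\gamma_j)$, where $\gamma_j$ is the $L_p$ norm of one coordinate of $\theta$.
- If $p>2$, choose $(\theta_1,\dots,\theta_k)$ uniformly on the unit sphere of $\mathbb R^{n_1+\dots+n_k}$. Set $h=\alpha\sum_j\Pi G_j^\top\theta_j/n_j$.

Choose $\alpha>0$ so that always $\|h\|_2\le1$, and let $\mathcal B$ be the support. Rotation invariance gives $N_p=\alpha'(\sum_jA_j^q)^{1/q}$ for some $\alpha'>0$. Hence
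$$\alpha'k^{1/q-1}A\le N_p\le\alpha'A.$$
Proposition 5 and Lemma 1 give $\rho(N_p)\le\alpha'C_0$. Proposition 6 with $\lambda=1$ gives $\operatorname{err}_{N_p}(\pi)\ge c_0\alpha'k^{1/q}$ for every deletion order. This proves Eq. (14), and Eq. (13) shows that $\rho(N_p)>0$.

For the finitely many remaining $d$, take any nonzero $N_p$ and put $b=\max_iN_p(e_i)$. Every deletion order has error at least $b/2$, while $b/2\le\rho(N_p)\le db/2$. Decreasing $c_p$ completes the proof. □

### A.5 Proof of Corollary 8

The masks on a deletion order are the complements of the prefixes of an ordering, and $P(m)=P(\mathbf 1-m)$. Thus $\operatorname{st}(a)$ is the minimum of $\operatorname{err}_P$ over deletion orders. The upper bounds follow from Lemma 1, Theorem 2, and the proof of Eq. (13) with $p=2$.

Conversely, every seminorm $P$ with $P(\mathbf 1)=0$ comes from a zero-sum family, namely the images of $e_1,\dots,e_d$ in $\mathbb R^d/\ker P$. Apply Eq. (14) and Lemma 1 to $N_1$ and to $N_2$. The latter induces a Euclidean norm. □

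## B PROOF OF PROPOSITION 5

We use two standard Gaussian bounds (see Davidson & Szarek, 2001). An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. A standard Gaussian $n\times d$ matrix has operator norm above $\sqrt n+\sqrt d+t$ with probability at most $e^{-t^2/2}$.

By the second bound, all $\|G_j\|_{\rm op}\le3\sqrt d$ except with probability $ke^{-d/2}$. On this event, $A(e_i)\le6\sqrt d/n_k\le6$ for every $i$. Setting aside one element of each odd set, it suffices to treat even sets, using signings with coordinate sum zero.

Fix $S$ of even size $s\ge2$, and let $\Omega$ be its set of zero-sum signings. Note that $\Pi\chi=\chi$ on $\Omega$. We first find, with constant probability, a well-spread distribution of good signings. The spread then lets us make the failure probability small enough for a union bound over $S$.

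**Step 1: weights.** Let $J=\{j:n_j\le s/1024\}$ and $a_j=(s/n_j)^2$. For $\chi\in\Omega$, define
$$\varphi(\chi)=\prod_{j\in J}(1+a_j)^{n_j/2}\exp\left(-\frac{a_j\|G_j\chi\|_2^2}{2s}\right).\tag{18}$$
Then $\mathbb E\varphi(\chi)=1$. Under the law reweighted by $\varphi(\chi)$, the coordinates of $G_j\chi$ are centered Gaussians. Their variance is $s/(1+a_j)\le n_j^2/s$ for $j\in J$, and $s$ for $j\notin J$. Summing two geometric series gives
$$\mathbb E[\varphi(\chi)A(\chi)]\le\sum_{j\in J}\sqrt{n_j/s}+\sum_{j\notin J}\sqrt{s/n_j}\le\frac18+128\le C_1:=129.\tag{19}$$

**Step 2: second moments.** Let $\chi,\chi'\in\Omega$ and $\omega=\chi^\top\chi'/s$. For standard Gaussians $X,X'$ with correlation $\omega$ and any $a>0$,
$$(1+a)\,\mathbb Ee^{-a(X^2+X'^2)/2}=\left(1-\frac{a^2\omega^2}{(1+a)^2}\right)^{-1/2}\le(1+a)^{\omega^2/2}.$$
The inequality uses convexity of $x\mapsto-\ln(1-a^2x/(1+a)^2)$ on $[0,1]$, together with $1-a^2/(1+a)^2\ge1/(1+a)$.

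Since $\ln(1+t^2)\le\sqrt t/2$ for $t\ge1024$, we have
$$\sum_{j\in J}n_j\ln(1+a_j)\le\frac s2\sum_{j\in J}\sqrt{n_j/s}\le\frac s{16}.$$
Multiplying over the independent rows and writing $\xi=\chi^\top\chi'/\sqrt s$ gives
$$\mathbb E[\varphi(\chi)\varphi(\chi')]\le e^{\xi^2/16}.\tag{20}$$

Now draw $\chi,\chi'$ independently and uniformly from $\Omega$. Given $\chi$, the product $\chi^\top\chi'$ is twice the sum of $s/2$ signs sampled without replacement from a balanced population. Sampling with replacement can only increase the expectation of a convex function of this sum (Hoeffding, 1963, Theorem 4). Hence $\mathbb Ee^{t\xi}\le e^{t^2}$ for all real $t$. With an independent standard Gaussian $X$,
$$\mathbb Ee^{\xi^2/8}=\mathbb Ee^{X\xi/2}\le\mathbb Ee^{X^2/4}=\sqrt2.\tag{21}$$

**Step 3: a spread distribution.** With uniform averages over $\Omega$, set
$$Z=\operatorname*{avg}_\chi\varphi(\chi),\qquad U=\operatorname*{avg}_\chi\varphi(\chi)A(\chi),\qquad V=\operatorname*{avg}_{\chi,\chi'}\varphi(\chi)\varphi(\chi')(\chi^\top\chi')^2.$$
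Equations (19)–(21) and the inequality $\xi^2\le16e^{\xi^2/16}$ yield
$$\mathbb EZ=1,\qquad\mathbb EZ^2\le2,\qquad\mathbb EU\le C_1,\qquad\mathbb EV\le23s.$$
The Paley–Zygmund inequality gives $\Pr(Z\ge1/2)\ge1/8$. By Markov's inequality, with probability at least $1/16$ we simultaneously have
$$Z\ge1/2,\qquad U\le32C_1,\qquad V\le736s.$$
On this event, the probability measure $\nu$ on $\Omega$ proportional to $\varphi$ satisfies
$$\mathbb E_\nu A(\chi)=\frac UZ\le64C_1,\qquad\|\mathbb E_\nu\chi\chi^\top\|_F^2=\frac V{Z^2}\le55^2d.\tag{22}$$

**Step 4: concentration.** Let $\mathcal P$ be the set of all probability measures $\nu$ on $\Omega$ with $\|\mathbb E_\nu\chi\chi^\top\|_F\le55\sqrt d$. This set is compact, is nonempty by Step 3, and does not depend on the matrices. Define
$$\Phi_S(G_1,\dots,G_k)=\min_{\nu\in\mathcal P}\mathbb E_\nu A(\chi).\tag{23}$$
For $\nu\in\mathcal P$ and any matrix $\Delta$ with $d$ columns,
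$$\mathbb E_\nu\|\Delta\chi\|_2\le\bigl(\operatorname{tr}(\Delta\,\mathbb E_\nu[\chi\chi^\top]\,\Delta^\top)\bigr)^{1/2}\le(55\sqrt d)^{1/2}\|\Delta\|_F.$$
By Cauchy–Schwarz and Eq. (9), $\Phi_S$ is a Lipschitz function of all the matrix entries, with constant at most
$$(55\sqrt d)^{1/2}\Bigl(\sum_jn_j^{-2}\Bigr)^{1/2}\le\frac{9d^{1/4}}{n_k}\le\frac9{\sqrt d}.$$
Therefore $\Pr(|\Phi_S-\mathbb E\Phi_S|>18)\le2e^{-2d}<1/16$. Step 3 gives $\Pr(\Phi_S\le64C_1)\ge1/16$, so $\mathbb E\Phi_S\le64C_1+18$. It follows that
$$\Pr(\Phi_S>64C_1+36)\le2e^{-2d}.$$

Some $\chi\in\Omega$ always has $A(\chi)\le\Phi_S$. A union bound over $S$ proves the proposition with $C_0=64C_1+42$, since $2^{d+1}e^{-2d}+ke^{-d/2}\le1/4$. □

## C PROOF OF PROPOSITION 6

### C.1 Increments that use new coordinates

**Lemma 9** (New coordinates give new randomness). *Fix vectors $u_1,u_2,\ldots\in\{0,\pm1\}^d$ whose supports cover at most $d/2$ coordinates. Let $f_i$ count the coordinates in the support of $u_i$ and in no earlier support. Conditionally on $G_j\Pi u_1,\dots,G_j\Pi u_{i-1}$,*
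$$\Pr\left(A_j(u_i)<\sqrt{\frac{f_i}{8n_j}}\right)\le e^{-0.3n_j}.\tag{24}$$

*Proof.* Assume $f_i>0$. The conditional law of $G_j\Pi u_i$ is a translate of $\mathcal N(0,\sigma^2I)$, where $\sigma$ is the distance from $u_i$ to $\operatorname{span}(\mathbf 1,u_1,\dots,u_{i-1})$. Any vector in this span takes a single value $\alpha$ on the $f_i$ new coordinates and on the coordinates outside all supports. There are at least $d/2\ge f_i$ of the latter. Therefore
$$\sigma^2\ge\min_\alpha f_i\bigl((1-|\alpha|)^2+\alpha^2\bigr)=f_i/2.$$
Translation cannot increase the Gaussian measure of a centered ball (Anderson, 1955). The probability in Eq. (24) is thus at most the probability that a chi-squared variable with $n_j$ degrees of freedom is below $n_j/4$. Chernoff's bound makes this at most $(e^{3/4}/4)^{n_j/2}\le e^{-0.3n_j}$. □

### C.2 Windows of consecutive blocks

For an integer $1\le w\le k-4$, set $K=2^{w+4}$. Choose $\delta>0$ so that $\delta^2$ is an integer power of two and
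$$\frac w{40000k}<\delta^2\le\frac w{20000k}.\tag{25}$$
Put $D_b=32\delta^2n_1K^{-b}$ for $b\ge 0$. A *stage* is an integer $0\le b<\lfloor k/(w+4)\rfloor$. Its *window* is
$$J_b=\{b(w+4)+1,\dots,b(w+4)+w\}.$$
For fixed $w$, the windows are disjoint subsets of $[k]$.

When the stage is fixed, write $s=D_{b+1}$, so that $D_b=Ks$. The blocks $j\in J_b$ correspond bijectively to $l\in\{0,\dots,w-1\}$ through
$$\delta^2n_j=2^ls.\tag{26}$$
In particular, $s\ge\delta^2n_k\ge2^{-k}d/(40000k)$. For large $k_0$, it follows that $s$ is a positive integer and
$$2d/s\le4^k,\qquad Ks\le D_0\le d/625.\tag{27}$$

A *chain* at stage $b$ is a sequence of masks $y_1,\dots,y_Q$ satisfying
$$Q\le4K,\qquad\|y_{i+1}-y_i\|_0\le3s,\qquad\|y_Q-y_1\|_0\ge Ks/2.\tag{28}$$

**Lemma 10** (No chain avoids a window). *With probability at least $3/4$, the following hold for all $w$ and all stages $b$.*

1. *Every chain satisfies $\displaystyle\frac1Q\sum_{i=1}^Q\sum_{j\in J_b}A_j(y_i)\ge2^{-14}w\delta$.*
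2. *If $w=1$ and $J_b=\{j\}$, every $u\in\{0,\pm1\}^d$ with $16s\le\|u\|_0\le33s$ has $A_j(u)\ge\delta$.*

*Proof.* For an integer $3s\le t\le d$, the number of vectors in $\{0,\pm1\}^d$ with at most $t$ nonzero entries is at most
$$(2ed/t)^t\le4^{kt}.\tag{29}$$

**One chain and one block.** Fix a chain and a block $j\in J_b$, with $l$ as in Eq. (26). At most $12Ks\le d/2$ coordinates change along the chain, so Lemma 9 applies to its increments.

Consider the subsequence of masks whose indices lie in one residue class modulo $2^l$. It is nonempty, since $Q>K/6>2^l$. It has at most $4K2^{-l}$ consecutive increments, each with at most $3\cdot2^ls$ nonzero entries. Its endpoints are at distance at least
$$Ks/2-6\cdot2^ls\ge Ks/4,$$
so its new-coordinate counts $f_i$ sum to at least $Ks/4$.

Call an increment *fresh* if $f_i\ge2^ls/32$. The other increments contribute at most $Ks/8$ to this sum. The number $t$ of fresh increments is therefore at least $K2^{-l}/24$.

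By Lemma 9 and Eq. (26), each fresh increment has $A_j<\delta/16$ with conditional probability at most $e^{-0.3n_j}$. The probability that at least half of them do is at most
$$2^te^{-0.15tn_j}\le e^{-0.1tn_j}\le\exp\left(-\frac{Ks}{240\delta^2}\right).$$
Say that block $j$ *fails* if this happens in some residue class. There are at most $2^k$ classes, and $Ks/\delta^2\ge n_j\ge2^{3k}$. For large $k_0$,
$$\Pr(j\text{ fails})\le\exp\left(-\frac{Ks}{250\delta^2}\right).\tag{30}$$

If $j$ does not fail, at least $K/48$ pairs $(i,i+2^l)$ satisfy
$$A_j(y_i)+A_j(y_{i+2^l})\ge A_j(y_{i+2^l}-y_i)\ge\delta/16.$$
Each index belongs to at most two pairs, and $Q\le4K$. Hence
$$\frac1Q\sum_iA_j(y_i)\ge\frac\delta{6144}\ge2^{-13}\delta.\tag{31}$$

**All chains.** The blocks are independent. By Eqs. (25) and (30), at least $w/2$ of them fail with probability at most
$$2^w\exp\left(-\frac{wKs}{500\delta^2}\right)\le2^we^{-40kKs}.$$
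Failure depends only on the sequence of differences $y_{i+1}-y_i$. By Eq. (29), there are at most $4K\cdot4^{12kKs}\le e^{20kKs}$ such sequences. Thus, except with probability $2^we^{-20kKs}\le e^{-k}$, every chain satisfies Eq. (31) for at least $w/2$ blocks. This proves claim 1 for the given $w$ and $b$.

**Single increments.** For claim 2, Eq. (26) gives $s=\delta^2n_j$. Lemma 9 shows that a fixed $u$ violates the claim with probability at most $e^{-0.3n_j}$. By Eqs. (25) and (29), there are at most $4^{33ks}\le e^{0.01n_j}$ choices of $u$. The total probability is at most $e^{-0.29n_j}\le e^{-k}$.

There are at most $k^2$ pairs $(w,b)$, and $2k^2e^{-k}\le1/4$ for large $k_0$. □

### C.3 Finding one mask that is bad in many windows

Fix matrices satisfying Lemma 10, and a path whose endpoints are at distance at least $d/2$. For a value of $w$ to be chosen below, we construct a random mask $Y$ on the path and bound $\mathbb EA(Y)$ from below.

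A *$b$-segment* is a consecutive subpath that ends when it first reaches Hamming distance $D_b$ from its initial mask. Any subpath can be cut greedily into consecutive $b$-segments, followed by a remainder that stays at distance less than $D_b$ from its own initial mask. By Eq. (27), cutting the whole path gives at least
$$\frac d{2D_0}-1\ge\frac d{4D_0}\tag{32}$$
$0$-segments.

At stage $b$, cut a $b$-segment into $(b+1)$-segments, called its *pieces*. Their number $Q$ is at least $K$, because $(Q+1)s>Ks$. Choose any mask $y_i$ from the $i$th piece, for each $i$. The mask $y_1$ is within $s$ of the start of the segment. The mask $y_Q$ is within $3s$ of its end and within $Ks$ of its start. The triangle inequality gives
$$\|y_{i+1}-y_i\|_0\le3s,\qquad(K-4)s\le\|y_Q-y_1\|_0\le(K+1)s.\tag{33}$$
In particular, every such selection is a chain when $Q\le4K$.

**Paths of any length.** Take $w=1$, so that $K=32$. Start from any $0$-segment. At each of the $\lfloor k/5\rfloor$ stages, pass to the first or the last piece with equal probability. Let $Y$ be the initial mask of the final segment.

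Condition on the segment reached at stage $b$, and write $J_b=\{j\}$. The law of $Y$ is an equal mixture of a law on the first piece and a law on the last. For any masks $y,y'$ in these two pieces, Eq. (33) and claim 2 of Lemma 10 give
$$A_j(y)+A_j(y')\ge A_j(y-y')\ge\delta.$$
Hence $\mathbb EA_j(Y)\ge\delta/2$. Summing over the stages and using Eq. (25),
$$\operatorname{err}_A(\pi)\ge\mathbb EA(Y)\ge\frac{\lfloor k/5\rfloor}{400\sqrt k}.\tag{34}$$
This proves the first assertion.

**Paths of at most $\lambda d$ steps.** Put $\ell=\lceil\log4\lambda\rceil\le3\log2\lambda$. If $\ell>k/5$, then $k/\sqrt{\log2\lambda}\le\sqrt{15k}$ and Eq. (34) suffices. Otherwise take
$$w=\lfloor k/\ell\rfloor-4\ge\frac k{10\ell}.\tag{35}$$
There are at least $\ell$ stages. By Eq. (32), some $0$-segment has at most $4\lambda D_0$ steps. Start there, and pass to a uniformly random piece at each stage $b=0,\dots,\ell-1$. Again let $Y$ be the initial mask of the final segment.

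Let $T_b$ be the number of steps in the chosen $b$-segment, and $Q_b$ its number of pieces. The lengths of the pieces sum to at most $T_b$. By Jensen's inequality, the conditional expectation of $\log T_{b+1}$ is at most $\log(T_b/Q_b)$. Since $T_\ell\ge D_\ell=D_0K^{-\ell}$, summing gives
$$\mathbb E\sum_{b<\ell}\log\frac{Q_b}K\le\log\frac{T_0}{D_0}\le\log4\lambda\le\ell.\tag{36}$$
Every summand is nonnegative, and it exceeds two when $Q_b>4K$. The expected number of stages with $Q_b\le4K$ is therefore at least $\ell/2$.

Condition on a chosen $b$-segment with $Q_b\le4K$. The law of $Y$ is a uniform mixture of $Q_b$ laws, one on each piece. Draw one mask independently from each of these laws. By Eq. (33), the result is always a chain. Taking expectations in claim 1 of Lemma 10 shows that the conditional expectation of $\sum_{j\in J_b}A_j(Y)$ is at least $2^{-14}w\delta$.

The windows are disjoint and each $A_j$ is nonnegative. Equations (25) and (35) now give
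$$\operatorname{err}_A(\pi)\ge\mathbb EA(Y)\ge2^{-15}\ell w\delta\ge2^{-15}\cdot\frac k{10}\cdot\frac1{200\sqrt{10\ell}}\ge\frac{c_0k}{\sqrt{\log2\lambda}}$$
for a sufficiently small absolute constant $c_0$. □
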